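# The Exact Worst-Case Convergence Rate of a Parallel-in-Time Gradient-Type Method for Linear-Quadratic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the worst-case asymptotic convergence rate of the parallel-in-time gradient-type method of Deng and Heinkenschloss for strictly convex linear-quadratic discrete-time optimal control problems. They proved that its iteration matrix has spectral radius less than one if the constant step size $\alpha$ is sufficiently small. Suppose there are $N\ge2$ time subintervals and the reduced Hessian has spectrum in $[\mu,L]$. We show that the method converges for all such problems if and only if $\alpha L\le 2\sin(\pi/(8N-6))$. For every step size in this range we compute the supremum of the spectral radius exactly, from two scalar equations. This identifies the best step size for the class and shows that, for large $\kappa=L/\mu$, there is no worst-case speed-up over the optimally tuned gradient method. If the coupling between subintervals decays geometrically, we obtain explicit step sizes and a rate $1-\alpha L/(\sqrt\kappa+\Gamma)^2$, where $\alpha L$ and $\Gamma$ depend on the decay but not on $N$ or $\kappa$.

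**Key words** Optimal control, gradient method, parallel-in-time methods, block companion matrix, spectral radius

**AMS subject classifications** 49M05, 49M27, 65F10, 39A30

## 1 Introduction

We give a sharp convergence analysis of the parallel-in-time gradient-type method introduced by Deng and Heinkenschloss [5] for linear-quadratic discrete-time optimal control (DTOC) problems. The method assigns $N$ time subintervals to $N$ processors. Each processor performs a local state solve, adjoint solve and control update, with boundary values that its neighbors computed one iteration earlier. The error therefore obeys a recursion with delays of up to $n=2N-2$ iterations. The main result of [5], Theorem 3.1, states that the block companion matrix of this recursion has spectral radius less than one for sufficiently small step sizes. The authors close by asking how small the step size must be and how small the spectral radius can be made.

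We answer both questions for the class of problems whose reduced Hessian has spectrum in $[\mu,L]$. For $N\ge2$, the largest step size that works for the whole class is $a_n/L$, where $a_n=2\sin(\pi/(4n+2))$. For all step sizes up to this one we determine the worst-case spectral radius exactly (Theorem 3.1). Its minimum over the step size lies between $1-a_n/\kappa$ and $1-a_n/(\kappa+5)$, where $\kappa=L/\mu$ (Corollary 3.2).

Since $a_n$ is of order $1/N$, the worst-case increase in the number of iterations cancels the gain from parallelization. We show that this loss does not occur if the coupling between subintervals decays geometrically, as it does for uniformly contractive dynamics. The step size and the rate bound are then independent of $N$ (Theorem 4.1). The same argument gives the sharp step-size bound for the general companion matrices in [5, Theorem 3.3], in terms of the maximum norm of the associated matrix polynomial on the unit circle (Corollary 4.3).

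The constant $a_n$ is due to Levin and May [14], who found it as the stability threshold of the scalar recursion $x_{j+1}=x_j-ax_{j-n}$; see also [13]. It is used for a scalar model of pipelined training in [17]. The papers [1], [7] analyze gradient and momentum methods in which the entire gradient has one fixed delay. In particular, [1] proves the rate $1-\alpha\mu$ on quadratics for $\alpha L\le1/(20(n+1))$. With a common delay, diagonalizing the Hessian reduces a quadratic problem to scalar recursions. Here the Hessian is split into $2N-1$ parts with different delays, and these parts may be indefinite and need not commute. Indeed, the worst-case spectral radius is strictly larger than $1-\alpha\mu$ whenever $\mu<L$, however small the step size. Stability criteria for scalar equations with nonnegative coefficients [11] and for systems with two matrix coefficients [10], [12] do not cover such splittings. Sufficient step-size conditions for related methods are given in [2] for one-shot inversion and in [9] for pipelined training. Scalability with respect to $N$ is proved for ParaOpt in [6] and for a time parallel Schwarz method in [15]; both methods solve optimality systems on the subintervals. The method of [5] is also the subject of the thesis [4], which we have not been able to consult. We know of no earlier sharp step-size bound or worst-case rate for it.

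Section 2 recalls the method and factors its matrix polynomial. Section 3 determines the worst-case spectral radius. Section 4 treats problems with decaying coupling.

## 2 Parallel Gradient-Type Method

### 2.1 The Method and Its Error Recursion

The material in this subsection is from [5]. The DTOC problem, with states $y_k\in\mathbb R^{n_y}$ and controls $u_k\in\mathbb R^{n_u}$, is

$$
\begin{aligned}
&\text{minimize } \sum_{k=1}^K\Big[\tfrac12y_k^TQ_ky_k+d_k^Ty_k+\tfrac12u_{k-1}^TR_{k-1}u_{k-1}+e_{k-1}^Tu_{k-1}\Big]\\
&\text{subject to } y_0=y_{\rm given},\qquad y_{k+1}=A_ky_k+B_ku_k+c_k,\quad k=0,\dots,K-1.
\end{aligned}\tag{2.1}
$$

The $Q_k$ are symmetric positive semidefinite and the $R_k$ are symmetric positive definite. Elimination of the states leaves a quadratic function of $\mathbf u=(u_0,\dots,u_{K-1})$ with positive definite Hessian $\mathbf H$.

Fix a partition $0=K_0<\dots<K_N=K$ with $N\ge2$, and set

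$$\nu=N-1,\qquad n=2\nu .$$

In iteration $j$, processor $i\in\{0,\dots,\nu\}$ computes, for $K_i\le k<K_{i+1}$,

$$
\begin{aligned}
y_{k+1}^{(j)}&=A_ky_k^{(j)}+B_ku_k^{(j)}+c_k,\\
p_k^{(j)}&=Q_{k+1}y_{k+1}^{(j)}+d_{k+1}+A_{k+1}^Tp_{k+1}^{(j)},\\
u_k^{(j+1)}&=u_k^{(j)}-\alpha\big(R_ku_k^{(j)}+e_k+B_k^Tp_k^{(j)}\big),
\end{aligned}\tag{2.2}
$$

except that the values $y_{K_i}^{(j)}$ and $p_{K_{i+1}}^{(j)}$, which belong to its neighbors, are replaced by $y_{K_i}^{(j-1)}$ and $p_{K_{i+1}}^{(j-1)}$. The first processor uses $y_{\rm given}$, and the last one omits the term containing $p_K$.

Let $\mathbf F$ be the matrix of the map

$$\mathbf u\mapsto\big(R_k^{1/2}u_k,\;Q_{k+1}^{1/2}y_{k+1}\big)_{k=0}^{K-1},\qquad\text{where } y_0=0,\quad y_{k+1}=A_ky_k+B_ku_k .$$

Then $\mathbf H=\mathbf F^T\mathbf F$. Grouping the indices $K_i\le k<K_{i+1}$ into block $i$ makes $\mathbf F$ block lower triangular, with $N\times N$ rectangular blocks. Its diagonal blocks are injective because the $R_k$ are positive definite. Let $\mathbf F_d$ be the matrix that retains only the $d$th block subdiagonal of $\mathbf F$. The matrices in [5, (3.10)] can be written as

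$$\mathbf H_d=\sum_{l+l'=d}\mathbf F_l^T\mathbf F_{l'},\qquad d=0,\dots,n.$$

They are real and symmetric. By [5, (3.15)], the control errors satisfy

$$\varepsilon^{(j+1)}=\varepsilon^{(j)}-\alpha\sum_{d=0}^n\mathbf H_d\,\varepsilon^{(j-d)},\qquad j\ge n .$$

The iteration matrix of this recursion is

$$
\mathbf C(\alpha)=\begin{bmatrix}\mathbf I-\alpha\mathbf H_0&-\alpha\mathbf H_1&\cdots&-\alpha\mathbf H_n\\ \mathbf I&&&\\&\ddots&&\\&&\mathbf I&\mathbf 0\end{bmatrix}.\tag{2.3}
$$

Thus the method converges from all starting values if the spectral radius $\rho(\mathbf C(\alpha))$ is less than one.

### 2.2 Factorization of the Matrix Polynomial

Define

$$\mathbf F(z)=\sum_{d=0}^\nu z^d\mathbf F_d,\qquad \mathbf H(z)=\sum_{d=0}^nz^d\mathbf H_d=\mathbf F(z)^T\mathbf F(z).$$

The transpose does not include complex conjugation. A number $\lambda\ne0$ is an eigenvalue of $\mathbf C(\alpha)$ if and only if

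$$(1-\lambda)\mathbf v=\alpha\mathbf H(1/\lambda)\mathbf v\quad\text{for some }\mathbf v\neq0.\tag{2.4}$$

Every such mode occurs in (2.2). The control errors $\lambda^j\mathbf v$, $j\in\mathbb Z$, determine state and adjoint errors through the homogeneous form of the first two equations, and (2.4) is then the third. Taking real or imaginary parts gives real starting values. In particular, the method diverges for some starting values if $\rho(\mathbf C(\alpha))>1$.

Let $\mathbf D(z)=\operatorname{diag}(\mathbf I,z\mathbf I,\dots,z^\nu\mathbf I)$, with block sizes determined by the context. As in Young's theory of consistently ordered matrices [18], the powers of $z$ can be generated by a diagonal scaling:

$$\mathbf F(z)=\mathbf D(z)\,\mathbf F\,\mathbf D(z)^{-1},\qquad z\ne0.\tag{2.5}$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. If $\mathbf H\preceq L\mathbf I$, then

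$$\|\mathbf F(z)\|\le\sqrt L\,\max\{1,|z|\}^\nu,\qquad\|\mathbf H(z)\|\le L\max\{1,|z|\}^n.\tag{2.6}$$

For $|z|\ge1$ this follows from (2.5). The maximum principle extends it to $|z|<1$.

## 3 Worst-Case Spectral Radius

### 3.1 Statement of the Results

Given $0<\mu\le L$ and the partition, let $\mathcal P(\mu,L)$ be the set of problems (2.1), with arbitrary $n_y$ and $n_u$, for which $\mu\mathbf I\preceq\mathbf H\preceq L\mathbf I$. Set

$$W(\alpha)=\sup_{\mathcal P(\mu,L)}\rho(\mathbf C(\alpha)),\qquad\kappa=\frac L\mu,\qquad g=\sqrt{\mu L},\qquad\beta=\sqrt L-\sqrt\mu .$$

For integers $m\geq 1$ let

$$\theta_m=\frac{\pi}{2m+1},\qquad a_m=2\sin\frac{\theta_m}2 .$$

Note that $a_n<1$ and $na_n<\pi/2$.

Two scalar quantities determine $W$. For $a>0$, let $\rho_c(a)$ be the largest modulus of a root of

$$\lambda^n(1-\lambda)=a.\tag{3.1}$$

For $0<\alpha L\le a_n$, let $\rho_r(\alpha)$ be the solution in $[1-\alpha g,1)$ of

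$$\lambda^\nu(\lambda-1+\alpha g)=\beta\sqrt{\alpha(1-\lambda)}.\tag{3.2}$$

It exists and is unique, because on $[1-\alpha g,1]$ the left side increases strictly from zero, while the right side is nonincreasing and vanishes at $1$.

**Theorem 3.1** *Let $N\ge2$, $n=2N-2$ and $0<\mu\le L$.*

*i. If $0<\alpha L\le a_n=2\sin\big(\pi/(8N-6)\big)$, then $\rho(\mathbf C(\alpha))<1$ for every problem in $\mathcal P(\mu,L)$, and*

$$W(\alpha)=\max\{\rho_r(\alpha),\ \rho_c(\alpha L)\}.\tag{3.3}$$

*The supremum is unchanged if only problems with $n_y=n_u=1$ are admitted.*

*ii. If $\alpha L>a_n$, then $\rho(\mathbf C(\alpha))>1$ for some problem in $\mathcal P(\mu,L)$ with $n_y=n_u=1$.*

**Corollary 3.2** *Let $N\ge2$ and $0<\mu\le L$.*

*i. The function $W$ has exactly one minimizer $\alpha_*>0$. It is the unique solution of $\rho_r(\alpha)=\rho_c(\alpha L)$ in $(0,a_n/L]$, and*

$$1-\frac{a_n}\kappa\le W(\alpha_*)\le1-\frac{a_n}{\kappa+5}.$$

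*ii. Let $\kappa\ge\pi$ and $0<\alpha\le a_n/(L+\pi\mu)$. Every problem in $\mathcal P(\mu,L)$ with $\lambda_{\min}(\mathbf H)=\mu$ satisfies*

$$\left|\frac{1-\rho(\mathbf C(\alpha))}{\alpha\mu}-1\right|\le\frac\pi\kappa .$$

For equal subintervals and negligible communication cost, the asymptotic speed-up over a serial method with rate $\rho_1$ is $N\log\rho(\mathbf C(\alpha))/\log\rho_1$. Under the hypotheses of part ii, the classical gradient method with the same step size has $\rho_1=1-\alpha\mu$, so the speed-up is $N(1+O(1/\kappa))$. However, the classical method can use the step size $2/(L+\mu)$, for which $\rho_1=(\kappa-1)/(\kappa+1)$. Against this rate, part i shows that the worst-case speed-up with step size $\alpha_*$ tends to

$$N\sin\frac{\pi}{8N-6}<\frac\pi5\qquad\text{as }\kappa\to\infty .$$

The remainder of this section proves these results.

### 3.2 Eigenvalues off the Positive Real Axis

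We begin with the classical root curve of (3.1); compare [13], [14]. For $0<\theta<\pi/(n+1)$ define

$$r(\theta)=\frac{\sin n\theta}{\sin(n+1)\theta},\qquad\ell(\theta)=\frac{\sin\theta}{\sin(n+1)\theta},\qquad\psi(\theta)=r(\theta)^n\ell(\theta).$$

The addition theorems give

$$e^{\mathrm in\theta}\big(1-r(\theta)e^{\mathrm i\theta}\big)=\ell(\theta),\tag{3.4}$$

so $r(\theta)e^{\mathrm i\theta}$ solves (3.1) with $a=\psi(\theta)$.

The function $x\cot x$ is strictly decreasing and concave on $(0,\pi)$, since the coefficients of $x^2,x^4,\dots$ in its Taylor series are negative. With $f(k)=k\cot k\theta$ we have $(\log r)'=f(n)-f(n+1)$ and $(\log\ell)'=f(1)-f(n+1)$. Hence $0<(\log\ell)'\le n(\log r)'$, and

$$0<(\log\psi)'\le2n(\log r)'.\tag{3.5}$$

Thus $r$ increases strictly from $n/(n+1)$ to $\infty$, and $\psi$ increases strictly from

$$\underline a=\frac{n^n}{(n+1)^{n+1}}$$

to $\infty$. Moreover, $r(\theta_n)=1$ and $\psi(\theta_n)=a_n$. We will also use

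$$|1-se^{\mathrm i\theta}|\ge2\sqrt s\,\sin(\theta/2)>a_n\qquad\text{for } s\ge1,\ \theta_n<\theta\le\pi.\tag{3.6}$$

**Lemma 3.3** *i. Let $0<a\le a_n$, and let $\lambda=se^{\mathrm i\theta}$ with $s>0$ and $0<\theta\le\pi$. Suppose that*

$$\min\{1,s\}^n|1-\lambda|\le a,\qquad\text{and that } s\le r(\theta)\text{ if }\theta\le\theta_n .$$

*Then $s\le\rho_c(a)$.*

*ii. For $0<a\le\underline a$ we have $\rho_c(a)<1-a$. On $[\underline a,a_n]$ the function $\rho_c$ increases strictly to $\rho_c(a_n)=1$ and satisfies $\rho_c(a)\le(a/a_n)^{1/(2n)}$. For $a>a_n$ we have $\rho_c(a)>1$.*

**Proof:** Define $\hat r(a)=n/(n+1)$ for $a\le\underline a$, and $\hat r(\psi(\theta))=r(\theta)$ otherwise. Then $\hat r\le\rho_c$. For $a>\underline a$ this follows from (3.4). For $a\le\underline a$ it follows from the Gauss–Lucas theorem, since $n/(n+1)$ is a critical point of $\lambda^n(1-\lambda)-a$. In particular, $\rho_c(a)>1$ for $a>a_n$.

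i. We prove the stronger bound $s\le\hat r(a)$. The hypotheses and (3.6) imply $s\le1$. If $s>\hat r(a)$, then $s=r(\theta')$ for some $\theta'\in(0,\theta_n]$ with $\psi(\theta')>a$. The second hypothesis gives $\theta\ge\theta'$. This leads to the contradiction

$$a\ge s^n|1-se^{\mathrm i\theta}|\ge s^n|1-se^{\mathrm i\theta'}|=\psi(\theta')>a .$$

ii. Let $a\le a_n$. A root $se^{\mathrm i\theta}$ of (3.1) with $0<\theta\le\pi$ satisfies the hypotheses of part i, since for $\theta\le\theta_n$ the imaginary part of (3.1) gives $s=r(\theta)$. By conjugate symmetry, all roots off the positive real axis have modulus at most $\hat r(a)$.

Positive roots exist only for $a\le\underline a$. The largest one then lies in $[n/(n+1),1-a)$, and it equals $n/(n+1)$ if $a=\underline a$. This proves the first assertion and shows that $\rho_c=\hat r$ on $[\underline a,a_n]$. Finally, integrating (3.5) from $\theta$ to $\theta_n$ gives $r(\theta)^{2n}\le\psi(\theta)/a_n$. □

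The next lemma shows that the eigenvalues of $\mathbf C(\alpha)$ satisfy the hypotheses of part i, although the $\mathbf H_d$ need not commute.

**Lemma 3.4** *Let $\mathbf H\preceq L\mathbf I$ and $\alpha>0$. If $\lambda=se^{\mathrm i\theta}$ is an eigenvalue of $\mathbf C(\alpha)$ with $s>0$ and $0<\theta\le\pi$, then $\min\{1,s\}^n|1-\lambda|\le\alpha L$. If in addition $\theta\le\theta_n$, then $s<r(\theta)$.*

**Proof:** The first assertion follows from (2.4) and (2.6).

Let $\theta\le\theta_n$, $z=1/\lambda$ and $\mathbf x=\mathbf D(z)^{-1}\mathbf v$. By (2.5), equation (2.4) is equivalent to

$$(1-\lambda)\mathbf D(z)^2\mathbf x=\alpha\mathbf F^T\mathbf D(z)^2\mathbf F\mathbf x .$$

Since $\mathbf F$ is real, multiplication by $\mathbf x^*$ gives $(1-\lambda)S_1=\alpha S_2$, where

$$S_1=\sum_{i=0}^\nu z^{2i}\|\mathbf x_i\|^2,\qquad S_2=\sum_{i=0}^\nu z^{2i}\|(\mathbf F\mathbf x)_i\|^2$$

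and the subscripts denote blocks. The number $z^{2i}$ has argument $-2i\theta\in[-n\theta,0]$, and $n\theta<\pi/2$. Both $\mathbf x$ and $\mathbf F\mathbf x$ are nonzero. Hence $S_1$ and $S_2$ are nonzero and have arguments in $[-n\theta,0]$. Therefore $1-\lambda$ has argument

$$\chi=\arg S_2-\arg S_1\in[-n\theta,n\theta].$$

If $\chi=-n\theta$, then $\arg S_1=0$ and $\arg S_2=-n\theta$. The first equality forces $\mathbf x_0\ne0$, and the second forces $(\mathbf F\mathbf x)_0=0$. This is impossible, because $\mathbf F$ is block lower triangular and its first diagonal block is injective. Thus $0<\chi+n\theta<\pi$, and

$$0<\operatorname{Im}\big(e^{\mathrm in\theta}(1-\lambda)\big)=\sin n\theta-s\sin(n+1)\theta.\qquad\square$$

### 3.3 Positive Eigenvalues

For positive eigenvalues we need to know how far the scaling (2.5) can reduce the smallest singular value of $\mathbf F$. The next lemma gives a bound that will turn out to be sharp. Its proof uses two classical devices: an inner–outer factorization, and an averaging formula of the kind M. Riesz [16] used to prove Bernstein's inequality.

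**Lemma 3.5** *Let $\mu\mathbf I\preceq\mathbf F^T\mathbf F\preceq L\mathbf I$ and $z>1$. Every singular value $\sigma$ of $\mathbf F(z)$ satisfies*

$$\frac g\sigma-\sigma\le\beta z^\nu.\tag{3.7}$$

**Proof:** We first reduce the problem to a square matrix. Cholesky factorization in reversed order gives a real invertible lower triangular matrix $\mathbf E$ with $\mathbf E^T\mathbf E=\mathbf F^T\mathbf F$. Then $\mathbf U=\mathbf F\mathbf E^{-1}$ is block lower triangular and $\mathbf U^T\mathbf U=\mathbf I$.

Let $\Pi_i$ be the orthogonal projection onto blocks $0,\dots,i$. From $\Pi_i\mathbf U=\Pi_i\mathbf U\Pi_i$ we get $\|\Pi_i\mathbf U\mathbf w\|\le\|\Pi_i\mathbf w\|$. The identity

$$\|\mathbf D(z)\mathbf w\|^2=z^{2\nu}\|\mathbf w\|^2-\sum_{i=0}^{\nu-1}(z^{2i+2}-z^{2i})\|\Pi_i\mathbf w\|^2$$

therefore gives $\|\mathbf D(z)\mathbf U\mathbf w\|\ge\|\mathbf D(z)\mathbf w\|$ for all $\mathbf w$. With $\mathbf E(z)=\mathbf D(z)\mathbf E\mathbf D(z)^{-1}$, it follows that $\sigma_{\min}(\mathbf F(z))\ge\sigma_{\min}(\mathbf E(z))$. Since $g/\sigma-\sigma$ decreases in $\sigma$, it suffices to prove (3.7) for $\mathbf E(z)$.

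If a real invertible matrix $\mathbf Y$ has singular values $\sigma_k$, then $g\mathbf Y^{-T}-\mathbf Y$ has singular values $|g/\sigma_k-\sigma_k|$. Set

$$\mathbf X=g\mathbf E^{-T}-\mathbf E,\qquad\mathbf X_z=g\mathbf E(z)^{-T}-\mathbf E(z).$$

The singular values of $\mathbf E$ lie in $[\sqrt\mu,\sqrt L]$, so $\|\mathbf X\|\le\beta$. It remains to show that $\|\mathbf X_z\|\le z^\nu\|\mathbf X\|$.

Because $\mathbf E$ is lower and $\mathbf E^{-T}$ is upper triangular, the blocks of $\mathbf X_z$ are

$$(\mathbf X_z)_{ij}=z^{|i-j|}\mathbf X_{ij},\qquad0\le i,j\le\nu.\tag{3.8}$$

Let $\varphi$ be the $2\nu$-periodic sequence with $\varphi(k)=z^{-|k|}$ for $|k|\le\nu$, and let $\omega_l=e^{\mathrm i\pi l/\nu}$ for $l=0,\dots,2\nu-1$. Summing geometric series gives the discrete Fourier coefficients

$$w_l=\frac1{2\nu}\sum_{k=1-\nu}^{\nu}\varphi(k)\omega_l^{-k}=\frac{(1-z^{-2})\big(1-(-1)^lz^{-\nu}\big)}{2\nu\,|1-\omega_l/z|^2}>0 .$$

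Fourier inversion gives $\sum_lw_l=\varphi(0)=1$ and

$$z^{|k|-\nu}=\varphi(k+\nu)=\sum_l(-1)^lw_l\,\omega_l^k,\qquad|k|\le\nu .$$

Inserting this into (3.8), we obtain

$$\mathbf X_z=z^\nu\sum_l(-1)^lw_l\,\mathbf D(\omega_l)\,\mathbf X\,\mathbf D(\omega_l)^{-1}.$$

The matrices $\mathbf D(\omega_l)$ are unitary, so $\|\mathbf X_z\|\le z^\nu\|\mathbf X\|$. □

To connect (3.7) with (3.2), define for $0<\lambda<1$

$$\sigma_\lambda=\sqrt{\frac{1-\lambda}\alpha},\qquad\Psi(\lambda,\alpha)=\frac g{\sigma_\lambda}-\sigma_\lambda-\beta\lambda^{-\nu}.\tag{3.9}$$

The function $\Psi$ is continuous and strictly increasing in each argument. Multiplication by $\alpha\sigma_\lambda\lambda^\nu$ turns $\Psi=0$ into (3.2). Hence $\rho_r(\alpha)$ is the unique zero of $\Psi(\cdot,\alpha)$, and $\rho_r$ is continuous and strictly decreasing. Furthermore,

$$1-\alpha\mu\le\rho_r(\alpha)\le1-\frac{\alpha\mu}{1+n\alpha\mu}.\tag{3.10}$$

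The first inequality holds because $\Psi(1-\alpha\mu,\alpha)=\beta\big(1-(1-\alpha\mu)^{-\nu}\big)\le0$. It is strict if $\mu<L$. For the second, let $\lambda=\rho_r(\alpha)$. At $\sigma=\sqrt\mu\,\lambda^\nu$ we have $g/\sigma-\sigma\ge\beta\lambda^{-\nu}$, so $\sigma_\lambda\ge\sqrt\mu\,\lambda^\nu$. Therefore $1-\lambda\ge\alpha\mu\lambda^n\ge\alpha\mu\big(1-n(1-\lambda)\big)$, which is the claim.

### 3.4 Convergence Proof

**Proof of Theorem 3.1:** *Upper bound.* Let $\alpha L\le a_n$, and let $\lambda\ne0$ be an eigenvalue of $\mathbf C(\alpha)$ for a problem in $\mathcal P(\mu,L)$.

If $\lambda$ is not a positive real number, we may assume by conjugation that $\lambda=se^{\mathrm i\theta}$ with $0<\theta\le\pi$. Lemmas 3.3 and 3.4 give $s\le\rho_c(\alpha L)$. We also have $s<1$. For $\theta\le\theta_n$ this follows from $s<r(\theta)\le1$, and for $\theta>\theta_n$ from (3.6) and the first assertion of Lemma 3.4.

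If $\lambda>0$, then $\mathbf H(1/\lambda)$ is positive definite by (2.5). By (2.4), $\lambda<1$ and $\sigma_\lambda$ is a singular value of $\mathbf F(1/\lambda)$. Lemma 3.5 gives $\Psi(\lambda,\alpha)\le0$, that is, $\lambda\le\rho_r(\alpha)$. This proves $\rho(\mathbf C(\alpha))<1$ and the inequality "$\le$" in (3.3).

*Lower bound.* We may use examples that satisfy $\mu\mathbf I\preceq\mathbf H\preceq L\mathbf I$ but have only semidefinite $R_k$. Indeed, for $0<\epsilon<1$ replace $Q_k$ by $(1-\epsilon)Q_k$ and $R_k$ by $(1-\epsilon)R_k+\epsilon\mu I$. The new problem has Hessian $(1-\epsilon)\mathbf H+\epsilon\mu\mathbf I$ and belongs to $\mathcal P(\mu,L)$. Its spectral radius converges to that of the example as $\epsilon\to0$.

In both examples $n_y=n_u=1$. Unless stated otherwise, $A_k=1$, $B_k=0$, $Q_k=0$ and $R_k=\mu$.

In the first example, $B_0=1$, $R_0=0$ and $Q_K=L$. Then

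$$\mathbf H(z)=\operatorname{diag}(Lz^n,\mu,\dots,\mu).\tag{3.11}$$

By (2.4), all roots of (3.1) with $a=\alpha L$ are eigenvalues of $\mathbf C(\alpha)$. Thus $W(\alpha)\ge\rho_c(\alpha L)$ for every $\alpha>0$. Together with Lemma 3.3 ii, this proves part ii.

In the second example, $B_0=\beta$, $B_{K-1}=\sqrt g$, $R_0=g$, $R_{K-1}=0$ and $Q_K=1$. The controls $u_0,u_{K-1}$ decouple from the others. After zero rows are deleted, $\mathbf F(z)$ acts on them as

$$\begin{bmatrix}\sqrt g&0\\ \beta z^\nu&\sqrt g\end{bmatrix}.$$

For $z>0$, the determinant and Frobenius norm show that the two singular values have product $g$ and difference $\beta z^\nu$. At $z=1$ they are $\sqrt L$ and $\sqrt\mu$, so $\mu\mathbf I\preceq\mathbf H\preceq L\mathbf I$. For $z>1$ the smaller one satisfies (3.7) with equality. If $\lambda=\rho_r(\alpha)$ and $z=1/\lambda$, it therefore equals $\sigma_\lambda$. By (2.4), $\rho_r(\alpha)$ is an eigenvalue of $\mathbf C(\alpha)$. Hence $W(\alpha)\ge\rho_r(\alpha)$, and (3.3) follows. □

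**Proof of Corollary 3.2:** i. For $\alpha L\le\underline a$, Lemma 3.3 ii and (3.10) give

$$\rho_c(\alpha L)<1-\alpha L\le1-\alpha\mu\le\rho_r(\alpha).$$

For $\underline a\le\alpha L\le a_n$, the function $\rho_c(\alpha L)$ increases continuously and strictly to one. The function $\rho_r$ is continuous, strictly decreasing and less than one on $(0,a_n/L]$. Finally, $W(\alpha)>1$ for $\alpha L>a_n$. So the two functions cross exactly once, and the crossing is the unique minimizer of $W$. By (3.10), $W(\alpha_*)\ge1-\alpha_*\mu\ge1-a_n/\kappa$.

Now let $\alpha\le a_n/(L+\pi\mu)$, that is, $\alpha\mu\le a_n/(\kappa+\pi)$. If $\alpha L\ge\underline a$, then Lemma 3.3 ii and $2na_n<\pi$ give

$$\rho_c(\alpha L)\le\Big(1-\frac\pi{\kappa+\pi}\Big)^{1/(2n)}\le1-\frac{\pi}{2n(\kappa+\pi)}\le1-\alpha\mu .$$

The bound $\rho_c(\alpha L)\le1-\alpha\mu$ was shown above for $\alpha L\le\underline a$. Hence

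$$W(\alpha)=\rho_r(\alpha)\le1-\frac{\alpha\mu}{1+n\alpha\mu}.\tag{3.12}$$

For $\alpha\mu=a_n/(\kappa+\pi)$ the right side is $1-a_n/(\kappa+\pi+na_n)\le1-a_n/(\kappa+5)$.

ii. Since $n\alpha\mu\le\pi/(2\kappa)$, inequality (3.12) gives $1-\rho(\mathbf C(\alpha))\ge\alpha\mu(1-\pi/(2\kappa))$.

For the opposite bound, choose a unit vector $\mathbf v$ with $\|\mathbf F\mathbf v\|^2=\mu$. Testing $\mathbf F(z)$ with $\mathbf D(z)\mathbf v$ shows that $\lambda_{\min}(\mathbf H(z))\le\mu z^n$ for $z\ge1$. Let $\delta=\alpha\mu(1+\pi/\kappa)$. Then $n\delta\le\pi/(2\kappa)$ and, because $\kappa\ge\pi$,

$$\delta(1-\delta)^n\ge\alpha\mu\Big(1+\frac\pi\kappa\Big)\Big(1-\frac\pi{2\kappa}\Big)\ge\alpha\mu .$$

Thus the continuous function $\alpha\lambda_{\min}(\mathbf H(1/\lambda))-(1-\lambda)$ is nonpositive at $\lambda=1-\delta$ and positive at $\lambda=1$. It has a zero in $[1-\delta,1)$, which is an eigenvalue of $\mathbf C(\alpha)$ by (2.4). Therefore $1-\rho(\mathbf C(\alpha))\le\delta$. □

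## 4 Problems with Decaying Coupling

### 4.1 A Rate Independent of the Number of Subintervals

In example (3.11), the first control influences the final state without any damping. We now assume instead that, for some $\gamma>0$ and $q\in[0,1)$,

$$\|\mathbf F_d\|\le\gamma\sqrt L\,q^{d-1},\qquad d\ge1,\tag{4.1}$$

with the convention $0^0=1$.

This condition can be checked from the problem data. Suppose that each subinterval has at least $J$ time steps, and that some norm $|\cdot|$ on the state space satisfies

$$|A_ky|\le\omega|y|,\qquad|B_ku|\le c_B\|u\|,\qquad\|Q_k^{1/2}y\|\le c_Q|y|$$

with $\omega<1$. A nonzero block of $\mathbf F_d$ is a product of three maps. The first takes the controls on one subinterval to the state at its end and has norm at most $c_B/\sqrt{1-\omega^2}$. The second propagates this state across $d-1$ subintervals and has norm at most $\omega^{J(d-1)}$. The third produces the weighted states on the next subinterval and has norm at most $c_Q/\sqrt{1-\omega^2}$. Since $\|\mathbf F_d\|$ is the largest norm of its blocks, (4.1) holds with

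$$q=\omega^J,\qquad\gamma=\frac{c_Bc_Q}{(1-\omega^2)\sqrt L}.$$

By (2.6), $\|\mathbf F_0\|\le\sqrt L$. Hence (4.1) implies $\|\mathbf H_d\|\le\eta_dL$ for $d\ge1$, where

$$\eta_1=2\gamma,\qquad\eta_d=2\gamma q^{d-1}+(d-1)\gamma^2q^{d-2}\quad(d\ge2).$$

For integers $m\ge1$ define

$$\epsilon_m=\frac2m\sum_{d>m}d\,\eta_d<\infty .$$

**Theorem 4.1** *Let $\gamma>0$, $q\in[0,1)$, $m\ge1$ and $0<a<a_m/(1+\epsilon_m)$. There is a constant $\Gamma$, depending only on $\gamma,q,m,a$, with the following property. For every $N\ge2$, every partition, and every problem in $\mathcal P(\mu,L)$ that satisfies (4.1), the step size $\alpha=a/L$ gives*

$$\rho(\mathbf C(\alpha))\le1-\frac a{(\sqrt\kappa+\Gamma)^2}.$$

If $\mu$ and $L$ are the extreme eigenvalues of $\mathbf H$, the asymptotic speed-up over the optimally tuned gradient method is therefore at least $\frac a2N\big(1-O(\kappa^{-1/2})\big)$. For fixed $\gamma,q,m,a$ this estimate is uniform in $N$.

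For $m=2$ the step-size condition reads

$$\alpha L<\frac{\sqrt5-1}{2(1+\epsilon_2)},\qquad\epsilon_2=2\gamma\Big(\frac1{(1-q)^2}-1-2q\Big)+2\gamma^2\Big(\frac1{(1-q)^3}-1\Big).$$

For fixed $\gamma$ the bound tends to $(\sqrt5-1)/2$ as $q\to0$. This constant cannot be increased for any $N\ge2$. To see this, move the observation in example (3.11) from time $K$ to time $K_2$. Then (4.1) holds with $\gamma=1$ and $q=0$, also after the perturbation that makes $R_0$ positive, and $Lz^n$ is replaced by $Lz^2$. By Lemma 3.3 ii with $n=2$, the spectral radius exceeds one if $\alpha L>a_2=(\sqrt5-1)/2$ and the perturbation is small.

### 4.2 Convergence Proof

We use the Bernstein–Szegő inequality [3, Section 5.1]: a real trigonometric polynomial $t$ of degree at most $m$ satisfies

$$t'(\phi)^2+m^2t(\phi)^2\le m^2\max|t|^2\qquad\text{for all real }\phi .$$

For a polynomial $h(z)=\sum_dh_dz^d$ define the norm

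$$\|h\|_{(m)}=\max_{|z|=1}|h(z)|+\frac2m\sum_{d>m}d\,|h_d| .$$

**Lemma 4.2** *Let $m\ge1$, and let $h$ be a complex polynomial with $h(1)>0$ and with $h_d$ real for $d>m$. If $\|h\|_{(m)}<a_m$, then $1-\lambda=h(1/\lambda)$ has no solution with $|\lambda|\ge1$.*

**Proof:** Let $k$ be the degree of $h$, and consider the monic polynomials $\lambda^k\big(\lambda-1+s\,h(1/\lambda)\big)$ for $0<s\le1$. For small $s$ they have $k$ roots near zero and one root $1-s\,h(1)+O(s^2)$, so all roots are in the open unit disk. The roots depend continuously on $s$, and $sh$ satisfies the hypotheses of the lemma. It therefore suffices to exclude solutions with $|\lambda|=1$.

The value $\lambda=1$ is excluded by $h(1)>0$. After conjugating the coefficients if necessary, suppose that $\lambda=e^{\mathrm i\theta}$ is a solution with $0<\theta\le\pi$. Then $2\sin(\theta/2)=|h(1/\lambda)|<a_m$, so $\theta<\theta_m$. Put $b=m/2$. Both $b\theta_m$ and $(b+1)\theta_m$ lie in $(0,\pi/2]$. Define

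$$T(\phi)=\operatorname{Im}\sum_{d\le m}h_de^{\mathrm i(b-d)\phi},\qquad M=\max_{|z|=1}|h(z)|+\sum_{d>m}|h_d| .$$

Then $|T|\le M$, and $T(0)=0$ because $h(1)$ and the omitted coefficients are real. The function $T(2\phi)$ is a real trigonometric polynomial of degree at most $m$, so $(T')^2+b^2T^2\le b^2M^2$. For every $M'>M$ this gives $|(\arcsin(T/M'))'|\le b$. Integrating from $0$ to $\theta$ and letting $M'\to M$, we obtain $|T(\theta)|\le M\sin b\theta$.

For real $c\ge1$ and $0\le x\le\pi/2$ we have $|\sin cx|\le c\sin x$. This follows from concavity if $cx\le\pi/2$, and from $\sin x\ge2x/\pi$ otherwise. Hence $|\sin(d-b)\theta|\le(d/b-1)\sin b\theta$ for $d>m$. Adding these bounds gives

$$\big|\operatorname{Im}\big(e^{\mathrm ib\theta}h(e^{-\mathrm i\theta})\big)\big|\le\|h\|_{(m)}\sin b\theta<a_m\sin b\theta .$$

Since $h(e^{-\mathrm i\theta})=1-e^{\mathrm i\theta}$, it follows that

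$$\frac{\sin(b+1)\theta}{\sin b\theta}-1<a_m.\tag{4.2}$$

The left side decreases on $(0,\theta_m]$, because $x\cot x$ decreases. At $\theta_m$ it equals

$$\frac{2\sin(\theta_m/2)\cos\big((b+\frac12)\theta_m\big)}{\sin b\theta_m}=a_m,$$

since $(2b+\frac12)\theta_m=\pi/2$. This contradicts (4.2). □

**Proof of Theorem 4.1:** For $0<\delta<1-q$ put $\tau=1-\delta$ and

$$\Theta(\delta)=\frac1\tau\Big[a(1+\epsilon_m)+\delta+a\sum_{d\ge1}(1+2d)\,\eta_d\,(\tau^{-d}-1)\Big].$$

The series converges because $\tau>q$. The function $\Theta$ is increasing and tends to $a(1+\epsilon_m)<a_m$ as $\delta\to0$. Choose $\delta_0\in(0,1-q)$ with $\Theta(\delta_0)<a_m$, and set

$$\Gamma_1=\frac\gamma{(1-q)(1-q-\delta_0)},\qquad\Gamma=\max\Big\{a\Gamma_1,\sqrt{a/\delta_0}\Big\}.$$

These constants depend only on $\gamma,q,m,a$. From now on let $\delta=a/(\sqrt\kappa+\Gamma)^2$, so that $\delta\le\delta_0$.

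Let $\lambda\ne0$ be an eigenvalue of $\mathbf C(\alpha)$, with a unit vector $\mathbf v$ as in (2.4). Define

$$h(z)=\alpha\,\mathbf v^*\mathbf H(z)\mathbf v,\qquad\tilde h(z)=\frac{h(z/\tau)-\delta}\tau,\qquad\tilde\lambda=\frac\lambda\tau .$$

Then $1-\tilde\lambda=\tilde h(1/\tilde\lambda)$. We verify the hypotheses of Lemma 4.2 for $\tilde h$.

Its coefficients are real because the $\mathbf H_d$ are real and symmetric. By (2.6) and $|h_d|\le a\eta_d$, we have $\|h\|_{(m)}\le a(1+\epsilon_m)$. Since $\|z^d\|_{(m)}\le1+2d$, the triangle inequality gives $\|\tilde h\|_{(m)}\le\Theta(\delta)<a_m$.

It remains to show that $\tilde h(1)>0$. By (4.1),

$$\frac{\|\mathbf F(1/\tau)-\mathbf F\|}{\sqrt L}\le\gamma\Big(\frac1{\tau-q}-\frac1{1-q}\Big)\le\Gamma_1\delta\le\frac\Gamma{(\sqrt\kappa+\Gamma)^2}<\frac1{\sqrt\kappa}-\frac1{\sqrt\kappa+\Gamma}.$$

Together with $\|\mathbf F\mathbf v\|\ge\sqrt{L/\kappa}$, this yields

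$$h(1/\tau)=\alpha\|\mathbf F(1/\tau)\mathbf v\|^2>\frac a{(\sqrt\kappa+\Gamma)^2}=\delta .$$

Thus $\tilde h(1)>0$. Lemma 4.2 gives $|\tilde\lambda|<1$, that is, $|\lambda|<1-\delta$. □

Deng and Heinkenschloss derive their convergence theorem from a result on general block companion matrices [5, Theorem 3.3]. Lemma 4.2 makes that result quantitative as well.

**Corollary 4.3** *Let $m\ge1$, and let $\mathbf M_0,\dots,\mathbf M_m$ be complex square matrices whose sum is Hermitian and positive definite. The matrix (2.3), formed with $\mathbf M_0,\dots,\mathbf M_m$ in place of $\mathbf H_0,\dots,\mathbf H_n$, has spectral radius less than one if*

$$0<\alpha\max_{|z|=1}\Big\|\sum_{d=0}^mz^d\mathbf M_d\Big\|<2\sin\frac\pi{4m+2}.$$

*The constant cannot be increased.*

**Proof:** For a nonzero eigenvalue, take a unit vector $\mathbf v$ as in (2.4) and apply Lemma 4.2 to $h(z)=\alpha\sum_dz^d\,\mathbf v^*\mathbf M_d\mathbf v$. For sharpness, let $\mathbf M_m=\mathbf I$, let the other matrices be zero, and let $\alpha=a_m$. Then $e^{\mathrm i\theta_m}$ is an eigenvalue. □

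## 5 Conclusions

For strictly convex linear-quadratic DTOC problems with prescribed bounds on the Hessian, we have determined the largest constant step size for which the method of [5] always converges, the worst-case spectral radius up to that step size, and the step size that minimizes it. These are statements about the whole class, and an individual problem may admit larger steps. For ill-conditioned problems, bounds on the Hessian alone do not guarantee a speed-up over the optimally tuned gradient method. Uniform geometric decay of the coupling guarantees an asymptotic speed-up proportional to $N$ when communication cost is neglected.

Our results concern asymptotic rates and do not bound the transient phase of the iteration. It remains open whether the same step-size threshold holds with control constraints or nonquadratic objectives.
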